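\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corr}[thm]{Corollary}
\newtheorem{asmp}[thm]{Assumption}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\order}{\mathcal{O}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\sk}{\sum_{k=1}^{N}\lambda^k}

\title{A Tight Convergence Result on the Proximal Incremental Aggregated Gradient Method with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal incremental aggregated gradient (PIAG) method receives one vector per iteration: an average of component gradients whose ages are bounded, but otherwise arbitrary and unobserved. Its complexity is known to be linear in the condition number $Q$ and in the largest delay $K$. We determine the best rate that any method with constant coefficients can obtain from this information. Let $Q_t\geq1$ bound the part of the condition number due to components whose delay can reach $t$, and let $T=\sum_{t=0}^K\sqrt{Q_t}$. We show that a heavy-ball form of PIAG, built on moving averages of the iterates and of the steps, reaches accuracy $\epsilon$ in $\order(T\log(1/\epsilon))$ iterations. It never waits for a slow component and uses neither time stamps nor individual gradients. For every profile with $Q_K\geq2$, no constant-coefficient method improves on $T$ by more than an absolute constant, whatever its memory, and no method that stays in the span of the gradients gains more than a factor of order $\sqrt{1+\log(K+1)}$. Convexity of the individual components is essential: without it, the known complexity $QK$ is already optimal among constant-coefficient methods.
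\end{abstract}

\section{Introduction}
Our subject is the problem
\begin{equation}\label{eq:goal}
 \min_x\; F(x)\triangleq f(x)+r(x),\qquad f(x)=\frac1m\sum_{i=1}^m f_i(x),
\end{equation}
on a real Hilbert space, where $f_i$ is convex and $L_i$-smooth, $r$ is convex and possibly non-smooth, and $F$ is $\mu$-strongly convex. Write $Q=\frac1{m\mu}\sum_iL_i$. The PIAG method iterates
\begin{equation}\label{eq:piag}
 x_{k+1}=\prox_r^\eta(x_k-\eta g_k),\qquad g_k\triangleq\frac1m\sum_{i=1}^m\nabla f_i(x_{\tau_{i,k}}),
\end{equation}
where $\prox_r^\eta(y)$ minimizes $\frac12\norm{x-y}^2+\eta r(x)$ and the delays $k-\tau_{i,k}$ are at most $K$. The update has constant coefficients and uses only the aggregate $g_k$. It therefore applies when the separate terms and their ages cannot be observed, as when a link measures its total traffic or a server receives only a sum of messages.

Vanli, G\"urb\"uzbalaban and Ozdaglar \cite{vgo,dc} combined their descent estimates with a sequence lemma of Aytekin, Feyzmahdavian and Johansson \cite{arda} to prove the complexity $\order(Q(K+1)\log(1/\epsilon))$. The constants and the admissible step sizes were improved in \cite{fj}. Inertial versions converge linearly \cite{gop,zpz}, but those analyses do not give a $\sqrt Q$ dependence. For a single delayed gradient, Arjevani, Shamir and Srebro \cite{ass} proved a lower bound of order $K\sqrt Q$, and G\"urb\"uzbalaban, Rafi, Aybat and Bajwa \cite{dream} recently obtained accelerated rates for delayed momentum methods on smooth objectives.

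The order $(K+1)\sqrt Q$ itself can always be reached by holding each query point of an accelerated method for $K+1$ iterations. That scheme is synchronous, and it lets the slowest component set the pace for all. Gradient sliding \cite{lo} avoids this, but it needs separate access to the terms. It is thus natural to ask whether a method of the form \eqref{eq:piag} can be accelerated without waiting, and what a slow component must cost when only the aggregate is seen.

We answer both questions. Let component $i$ have delay at most $K_i\leq K$, and let $Q_0\geq\dots\geq Q_K\geq1$ satisfy
\begin{equation}\label{eq:profile}
 \frac1{m\mu}\sum_{i:\,K_i\geq t}L_i\leq Q_t,\qquad\text{and put}\qquad T\triangleq\sum_{t=0}^K\sqrt{Q_t}.
\end{equation}
We study the iteration
\begin{equation}\label{eq:method}
 x_{k+1}=\prox_r^\eta\left(\bar x_k+\beta\bar d_k-\eta g_k\right),\qquad d_{k+1}=x_{k+1}-\bar x_k,
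\end{equation}
where the bar denotes a fixed moving average of the past of a sequence. Without the bars, this is PIAG with a heavy-ball term. For a suitable average, Theorem \ref{thm:main} gives
\[
 F(x_k)-F(x^*)\leq7\left(1+\frac1{2000\,T}\right)^{-k}\big(F(x_0)-F(x^*)\big)
\]
for all admissible delays. Theorem \ref{thm:stationary} shows that $T$ is the optimal order among all constant-coefficient methods, for every profile with $Q_K\geq2$. Theorem \ref{thm:span} shows that it is optimal up to a factor of order $\sqrt{1+\log(K+1)}$ among all span methods, even those that observe every term and its age. We do not know whether time-varying methods can remove this last factor, and we have not optimized the constants.

With a common delay bound, $T=(K+1)\sqrt Q$. If the slow components are light, $T$ is much smaller. For instance, if they contribute at most $Q/(t+1)^p$ at delay $t$ for some $p>2$, then $T=\order(\sqrt Q+K)$, so the delay costs only an additive term. For $Q=K^2$ this is of order $K$, against $K^2$ for waiting and $K^3$ for the bound of \cite{vgo}.

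Several ingredients come from earlier work. Our averages create a form of the Hessian-driven damping of \cite{aabr}. Pairing gradients with filtered iterates goes back to Zames and Falb \cite{zf} (see \cite{lrp} for optimization), and momentum with several time scales appears in \cite{aggmo}. Theorem \ref{thm:span} adapts the chains of \cite{nesterov,ass}. Theorem \ref{thm:stationary} starts from the conformal map of Tannenbaum's gain margin theorem \cite{tannenbaum}, which was applied to undelayed methods in \cite{ups}. To our knowledge, the method \eqref{eq:method}, the complexity $T$ and the matching lower bound are new.

\section{Assumptions}
The following assumptions are those of \cite{vgo}, except that the strong convexity may lie in either $f$ or $r$ and the delay bound may depend on the component.

\begin{asmp}\label{a1}\textbf{(Components)}
Every $f_i$ is convex and differentiable, and $\nabla f_i$ is $L_i$-Lipschitz.
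\end{asmp}

\begin{asmp}\label{a2}\textbf{(Regularizer and Strong Convexity)}
The function $r$ is proper, closed and convex, $r(x_0)<\infty$, and $F$ is $\mu$-strongly convex with $\mu>0$.
\end{asmp}

We write $x^*$ for the minimizer of $F$. By the optimality condition of the proximal step, \eqref{eq:method} reads
\begin{equation}\label{eq:implicit}
 d_{k+1}=\beta\bar d_k-\eta G_{k+1},\qquad G_{k+1}\triangleq g_k+h_{k+1},\qquad h_{k+1}\in\partial r(x_{k+1}).
\end{equation}

\begin{asmp}\label{a3}\textbf{(Delay Profile)}
There are integers $0\leq K_i\leq K$ with $\max\{0,k-K_i\}\leq\tau_{i,k}\leq k$ for all $i$ and $k$. The numbers $Q_0\geq\dots\geq Q_K\geq1$ satisfy \eqref{eq:profile}.
\end{asmp}

The indices $\tau_{i,k}$ need not be monotone and may depend on the iterates. The method knows only $\mu$ and the numbers $Q_t$. Let $n_i\triangleq K_i+1$ and $S^2\triangleq\sum_{t=0}^K(2t+1)Q_t$. Monotonicity of $Q_t$ and the Cauchy--Schwarz inequality give
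\begin{equation}\label{eq:ST}
 \frac1m\sum_{i=1}^mL_in_i^2\leq\mu S^2,\qquad K+1\leq S\leq T\leq S\sqrt{1+\log(K+1)}.
\end{equation}

\section{Main Result}
We begin by specifying the method. For $0\leq t\leq K$ set
\[
 w_t=\frac{\sqrt{Q_t}}{4T},\qquad B_t=\frac{16T}{\sqrt{Q_t}},\qquad\text{and set}\qquad w_{-1}=\frac34,\qquad B_{-1}=0 .
\]
The weights $w_{-1},\dots,w_K$ sum to one and $B_t$ is nondecreasing. For $t\geq0$ we have $w_tB_t=4$ and $16(t+1)\leq B_t\leq16T$. Sums over $t$ start at $-1$ unless stated otherwise.

All sequences are constant for $k\leq0$, with $x_k=x_0$ and $d_k=0$ there. The exponential average $E_tu$ of a sequence $u$ equals $u_0$ for $k\leq0$ and obeys
\[
 (E_tu)_k=\frac{u_k+B_t(E_tu)_{k-1}}{1+B_t}.
\]
In particular, $E_{-1}$ is the identity. The average and the parameters in \eqref{eq:method} are
\begin{gather}
 \bar u_k=\frac1\gamma\sum_t\frac{w_t}{1+B_t}(E_tu)_k,\qquad\gamma=\sum_t\frac{w_t}{1+B_t},\label{eq:par1}\\
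 \beta=\frac\gamma{\gamma+2\theta},\qquad\eta=\frac1{M\gamma(\gamma+2\theta)},\qquad\theta=\frac1{500T},\qquad M=10^5\mu T^2.\label{eq:par2}
\end{gather}
Equal values of $Q_t$ share one average. With a common delay bound the state therefore consists of four vectors. In general, rounding the $Q_t$ up to powers of four at most doubles $T$ and leaves $\order(1+\log Q_0)$ vectors.

Let $(\Delta u)_k=u_k-u_{k-1}$, so that $E_t=(I+B_t\Delta)^{-1}$, and define the commuting operators
\[
 D_t=\Delta E_t,\qquad P=\sum_tw_tE_t,\qquad D=\Delta P.
\]
They satisfy $I-E_t=B_tD_t$ and $(Du)_{k+1}=\gamma(u_{k+1}-\bar u_k)$.

We now normalize the problem. The method commutes with translations, so we take $x^*=0$. We subtract from each $f_i$ its tangent at $x^*$, add the average of these tangents to $r$, and subtract $F(x^*)$ from $r$. This changes neither $G_k$ nor the iterates, and afterwards $f_i$ and $r$ are nonnegative and vanish at $0$. The suboptimality is $F_k\triangleq F(x_k)\geq\frac\mu2\norm{x_k}^2$. Put
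\[
 v\triangleq Dx=\gamma d,\qquad z\triangleq v+\theta x.
\]
Multiplying \eqref{eq:implicit} by $1/\eta$ gives $M(Dv+2\theta v)_k+G_k=0$, that is,
\begin{equation}\label{eq:dyn}
 M\,(Dz+\theta v)_k+G_k=0,\qquad k\geq1.
\end{equation}
This is the heavy-ball equation with the lagged derivative $D$. Informally, a stale gradient acts as a negative friction proportional to the curvature of its component, and the lag in $D$ supplies a positive friction of the same form. The two leave a remainder that involves only the oscillating parts of the velocity,
\[
 a_t\triangleq\Delta x-D_tx=B_t\Delta D_tx,\qquad 0\leq t\leq K.
\]

Fix a horizon $N\geq1$ and let
\[
 \lambda=1+\frac\theta4,\qquad\norm{u}_N^2=\sk\norm{u_k}^2,\qquad A=\sum_{t=0}^KQ_t\norm{a_t}_N^2.
\]
The proof pairs \eqref{eq:dyn} with $\lambda^kz_k$ and sums over $k$. It rests on four lemmas, the first of which bounds the averages.

\begin{lem}\label{lem:filter}
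Let $u_k=0$ for $k\leq0$. For every $t\geq-1$,
\[
 \norm{E_tu}_N\leq1.01\norm u_N,\qquad\norm{E_tu}_N^2\leq5\norm{Pu}_N^2,
\]
and the same bounds hold in the norm $\max_{k\leq N}\lambda^{k/2}\norm{u_k}$. If $n\leq K+1$, the scalar sequence $k\mapsto\sum_{l=0}^{n-1}\norm{u_{k-l}}$ has $\norm\cdot_N$-norm at most $1.01\,n\norm u_N$.
\end{lem}

\begin{proof}
In either norm, a delay of $l$ steps has operator norm at most $\lambda^l$. The operator $E_t$ is a convex combination of delays, and since $B_t(\lambda-1)\leq16/2000$,
\begin{equation}\label{eq:kernel}
 \sum_{l\geq0}\frac{B_t^l}{(1+B_t)^{l+1}}\lambda^l=\frac1{1-B_t(\lambda-1)}\leq1.01 .
\end{equation}
This proves the first bound. It follows that $\norm{Pu}\geq(\frac34-\frac{1.01}4)\norm u$, which gives the second. The last claim holds because $\lambda^K\leq1.01$.
\end{proof}

The second lemma shows that a gradient evaluated ahead of a moving point measures the change in function value safely. Only the deviation from the line of motion is charged.

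\begin{lem}\label{lem:key}
Let $\varphi$ be convex and $L$-smooth. For all points $u,p,p'$ and every $c>0$,
\[
 \ip{\nabla\varphi(u)}{p-p'}\geq\varphi(p)-\varphi(p')-\frac L{4c}\norm{u-p-c(p-p')}^2 .
\]
\end{lem}

\begin{proof}
The case $L=0$ is trivial. Let $e=\nabla\varphi(u)-\nabla\varphi(p)$ and $R=u-p-c(p-p')$. Cocoercivity gives
\[
 c\ip e{p-p'}=\ip e{u-p}-\ip eR\geq\frac{\norm e^2}L-\norm e\norm R\geq-\frac L4\norm R^2.
\]
Divide by $c$ and add $\ip{\nabla\varphi(p)}{p-p'}\geq\varphi(p)-\varphi(p')$.
\end{proof}

To use this lemma, we evaluate each component at its own lagged point. Let $j_i$ minimize $\norm{a_j}_N$ over $\lfloor K_i/2\rfloor\leq j\leq K_i$, and define
\[
 W_i=\sum_{t\leq j_i}w_t,\qquad p^i=\frac1{W_i}\sum_{t\leq j_i}w_tE_tx,\qquad b_i=\frac1{W_i}\sum_{t\leq j_i}w_tB_t=\frac{4(j_i+1)}{W_i}.
\]
These objects appear only in the analysis. We have $\frac34\leq W_i\leq1$ and $j_i+1\geq n_i/2$, and there are at least $n_i/2$ candidates for $j_i$. Hence
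\begin{equation}\label{eq:ji}
 2n_i\leq b_i\leq\tfrac{16}3n_i,\qquad B_t\geq8n_i\ \ (t\geq j_i),\qquad n_i\norm{a_{j_i}}_N^2\leq2\sum_{t=0}^{K_i}\norm{a_t}_N^2 .
\end{equation}
The potential energy is
\[
 \cE_k=\sum_tw_t\,r\big((E_tx)_k\big)+\frac1m\sum_{i=1}^m\Big[W_if_i(p^i_k)+\sum_{t>j_i}w_tf_i\big((E_tx)_k\big)\Big].
\]

\begin{lem}\label{lem:stale}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Then
\[
 \sk\ip{G_k}{z_k}\geq\sk\big(\cE_k-\cE_{k-1}+\theta F_k\big)-73\mu A-3\theta\mu T^2\norm v_N^2 .
\]
\end{lem}

\begin{proof}
We start with the term $\ip{G_k}{v_k}$. For $q=E_tx$, the subgradient inequality and the convexity of $r$ give
\[
 \ip{h_k}{(D_tx)_k}=\frac{\ip{h_k}{x_k-q_{k-1}}}{1+B_t}\geq\frac{r(x_k)-r(q_{k-1})}{1+B_t}\geq r(q_k)-r(q_{k-1}).
\]
So the regularizer contributes its part of $\cE_k-\cE_{k-1}$ with no error.

Fix a component and drop the index $i$. Its gradient in $G_k$ is evaluated at $x_{k-\sigma}$, where $\sigma=\sigma_k\in\{1,\dots,n\}$. For $t\geq j$ put $R^t_k=x_{k-\sigma}-x_k+\sigma(D_tx)_k$. From $\Delta x=a_t+D_tx$ and $\Delta D_tx=a_t/B_t$ we get
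\[
 R^t_k=-\sum_{l=0}^{\sigma-1}\Big(1-\frac{\sigma-1-l}{B_t}\Big)(a_t)_{k-l}.
\]
The coefficients lie in $[0,1]$, so Lemma \ref{lem:filter} yields $\norm{R^t}_N\leq1.01\,n\norm{a_t}_N$.

Now write $v=W\Delta p+\sum_{t>j}w_tD_tx$, and apply Lemma \ref{lem:key} to each term with $u=x_{k-\sigma}$.

For $t>j$, use the points $(E_tx)_k$ and $(E_tx)_{k-1}$ with $c=B_t-\sigma\geq\frac78B_t$. Since $x-E_tx=B_tD_tx$, the vector inside the norm is $R^t_k$. After weighting and summing over $k$, the error is at most
\begin{equation}\label{eq:err1}
 \frac{w_t}{B_t}L_in^2\norm{a_t}_N^2=\frac{L_in^2}{64T^2}\,Q_t\norm{a_t}_N^2.
\end{equation}

For the first term, use the points $p_k$ and $p_{k-1}$ with $c=b-\sigma\in[n,b]$. Since $\sum_{t\leq j}\frac{w_t}W(B_t-c)=\sigma$, the vector inside the norm is
\[
 x_{k-\sigma}-x_k+\sum_{t\leq j}\frac{w_t}W(B_t-c)(D_tx)_k=R^j_k+\sum_{t\leq j}\frac{w_t}W(B_t-c)(D_tx-D_jx)_k .
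\]
The identity $E_t-E_j=(B_j-B_t)\Delta E_tE_j$ shows that $D_tx-D_jx=(1-B_t/B_j)E_ta_j$. Also $|B_t-c|\leq B_t+b$ for every $k$. The displayed sequence therefore has norm at most $1.01(n+2b)\norm{a_j}_N\leq12n\norm{a_j}_N$. By \eqref{eq:ji}, the total error of this term is at most
\begin{equation}\label{eq:err2}
 \frac{L_i}{4n}\cdot144n^2\norm{a_j}_N^2\leq72L_i\sum_{t=0}^{K_i}\norm{a_t}_N^2 .
\end{equation}
Averaged over $i$, the errors \eqref{eq:err2} amount to at most $72\mu A$ by \eqref{eq:profile}, and the errors \eqref{eq:err1} to at most $\mu A/64$ by \eqref{eq:ST}. Thus
\[
 \sk\ip{G_k}{v_k}\geq\sk(\cE_k-\cE_{k-1})-73\mu A.
\]

For the term $\ip{G_k}{x_k}$, convexity and smoothness give $\ip{h_k}{x_k}\geq r(x_k)$ and
\[
 \ip{\nabla f_i(x_{k-\sigma})}{x_k}\geq f_i(x_k)-\frac{L_i}2\norm{x_k-x_{k-\sigma}}^2.
\]
By Lemma \ref{lem:filter} and \eqref{eq:ST}, the quadratic terms total at most $\frac12(1.01)^2\mu T^2\norm{\Delta x}_N^2$. Since $v=P\Delta x$, this is at most $3\mu T^2\norm v_N^2$. The claim follows from $z=v+\theta x$.
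\end{proof}

The last lemma shows that the inertial part of \eqref{eq:dyn} dissipates precisely the two quantities lost above. The kinetic energy is $\cK_k=\frac12\sum_tw_t\norm{(E_tz)_k}^2$.

\begin{lem}\label{lem:kinetic}
We have
\[
 \sk\ip{(Dz+\theta v)_k}{z_k}\geq\lambda^{N+1}\cK_N-\lambda\cK_0+\frac A{1000T^2}+\frac\theta4\norm v_N^2-\frac{\theta^3}2\norm x_N^2 .
\]
\end{lem}

\begin{proof}
Let $Z_k=\sum_{t\geq0}\norm{(D_tz)_k}^2$. Writing $z=E_tz+B_tD_tz$ and using $w_tB_t=4$ and $B_t\leq16T$, we obtain
\[
 \ip{(Dz)_k}{z_k}\geq\cK_k-\cK_{k-1}+4Z_k,\qquad\cK_k\leq\norm{z_k}^2+64TZ_k.
\]
Moreover $2\ip{v_k}{z_k}=\norm{v_k}^2+\norm{z_k}^2-\theta^2\norm{x_k}^2$. Since $32\theta T\leq1$, these relations give
\begin{equation}\label{eq:kin}
 \ip{(Dz+\theta v)_k}{z_k}\geq\lambda\cK_k-\cK_{k-1}+3Z_k+\frac\theta2\norm{v_k}^2-\frac{\theta^3}2\norm{x_k}^2 .
\end{equation}
Next, $Pa_t=B_tD_tv=B_t(D_tz-\theta D_tx)$ and $Q_tB_t^2=256T^2$. Lemma \ref{lem:filter}, applied to $a_t$ and to $\Delta x$, gives
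\[
 Q_t\norm{a_t}_N^2\leq2560T^2\big(\norm{D_tz}_N^2+5\theta^2\norm v_N^2\big).
\]
Summing over $t\geq0$ and using $\theta(K+1)\leq1/500$ yields
\[
 \sk Z_k\geq\frac A{2560T^2}-\frac\theta{100}\norm v_N^2.
\]
It remains to multiply \eqref{eq:kin} by $\lambda^k$ and sum.
\end{proof}

We can now prove the convergence theorem.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold. Then the iteration \eqref{eq:method} with the parameters \eqref{eq:par1}--\eqref{eq:par2} satisfies, for all $k\geq0$,
\[
 F_k\leq7\left(1+\frac1{2000\,T}\right)^{-k}F_0 .
\]
\end{thm}

\begin{proof}
Let $\Sigma=\sk F_k$. Since $M\theta^2=0.4\mu$, we have $\frac12M\theta^3\norm x_N^2\leq0.4\theta\Sigma$ and $M\cK_0\leq0.4F_0$. Add Lemma \ref{lem:stale} to $M$ times Lemma \ref{lem:kinetic}. The left-hand side vanishes by \eqref{eq:dyn}, and the terms in $A$ and $\norm v_N^2$ have positive coefficients. Hence
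\begin{equation}\label{eq:sum}
 \sk(\cE_k-\cE_{k-1})+0.6\,\theta\Sigma+\lambda^{N+1}M\cK_N\leq0.4\lambda F_0 .
\end{equation}
By Jensen's inequality, $\cE_k$ is at most the $k$th term of $P$ applied to the sequence $(F_k)$. So \eqref{eq:kernel} gives
\[
 \sk\cE_k\leq1.01\sum_{k=-\infty}^N\lambda^kF_k=1.01\Big(\Sigma+\frac\lambda{\lambda-1}F_0\Big).
\]
Summation by parts, with $\cE_0=F_0$ and $\lambda-1=\theta/4$, then yields
\[
 \sk(\cE_k-\cE_{k-1})=\lambda^{N+1}\cE_N-\lambda F_0-(\lambda-1)\sk\cE_k\geq\lambda^{N+1}\cE_N-2.01\lambda F_0-0.26\,\theta\Sigma .
\]
Substituting in \eqref{eq:sum}, we conclude that
\begin{equation}\label{eq:energy}
 \lambda^N(\cE_N+M\cK_N)\leq2.5F_0\qquad\text{for every }N\geq1,
\end{equation}
where $\cE_N\geq0$ is formed with the indices $j_i$ of the horizon $N$.

Finally we pass from the energy to the last iterate. Let $\Phi_N=\max_{0\leq k\leq N}\lambda^kF_k$. Since $\cK_k\geq\frac38\norm{z_k}^2$, inequality \eqref{eq:energy} gives $M\lambda^k\norm{z_k}^2\leq7F_0$ for all $k\geq1$. Thus, for $k\leq N$,
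\[
 M\lambda^k\norm{v_k}^2\leq14F_0+2M\theta^2\lambda^k\norm{x_k}^2\leq16\Phi_N.
\]
The maximum-norm version of Lemma \ref{lem:filter} gives $M\lambda^N\norm{(D_tx)_N}^2\leq80\Phi_N$ for every $t$. As $x-p^i=W_i^{-1}\sum_{t\leq j_i}w_tB_tD_tx$, it follows that
\[
 M\lambda^N\norm{x_N-p^i_N}^2\leq80b_i^2\Phi_N\leq2300\,n_i^2\Phi_N.
\]
A nonnegative $L_i$-smooth function satisfies $\norm{\nabla f_i}^2\leq2L_if_i$, so $f_i(x_N)\leq2f_i(p_N^i)+L_i\norm{x_N-p^i_N}^2$. Also $\cE_N\geq\frac34\big(r(x_N)+\frac1m\sum_if_i(p^i_N)\big)$. Using \eqref{eq:ST} and \eqref{eq:energy}, we obtain
\[
 \lambda^NF_N\leq\frac83\lambda^N\cE_N+\frac{2300\mu T^2}M\Phi_N\leq\frac{20}3F_0+0.023\,\Phi_N .
\]
This holds for every $N$, and $\Phi_N$ is finite and nondecreasing. Hence $\Phi_N\leq\frac{20}3F_0+0.023\Phi_N$, which gives $\Phi_N\leq7F_0$.
\end{proof}

The iteration complexity follows at once.

\begin{corr}
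Under Assumptions \ref{a1}--\ref{a3}, the iterates of \eqref{eq:method} satisfy $F_k\leq\epsilon$ as soon as
\[
 k\geq2001\Big(\sum_{t=0}^K\sqrt{Q_t}\Big)\log\frac{7F_0}\epsilon.
\]
\end{corr}

\begin{proof}
Use Theorem \ref{thm:main} and $\log(1+\frac1{2000T})\geq\frac1{2000T+1}\geq\frac1{2001T}$.
\end{proof}

\section{Lower Bounds}
Fix $Q_0\geq\dots\geq Q_K\geq2$. Consider all problems and delays that satisfy Assumptions \ref{a1}--\ref{a3} with this profile, $r=0$ and $\mu=1$. A method has \emph{exponent} $\vartheta>0$ if $\norm{x_k-x^*}=\order(e^{-\vartheta k})$ on each of them, with a constant that may depend on the problem.

A \emph{span method} chooses $x_{k+1}-x_0$ in the span of the vectors $\nabla f_i(x_{\tau_{i,j}})$, $1\leq i\leq m$, $j\leq k$, by any rule. A \emph{constant-coefficient method} is a span method of the form
\begin{equation}\label{eq:stationary}
 x_k=x_0-\sum_{j=0}^{k-1}\alpha_{k-j}\,g_j ,
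\end{equation}
where $\alpha_1,\alpha_2,\dots$ is an arbitrary real sequence that may depend on the profile. This covers PIAG and its heavy-ball, Nesterov-type and multistep versions with constant parameters, started at rest. It also covers \eqref{eq:method}, which has an exponent of order $1/T$ by Theorem \ref{thm:main}.

\begin{thm}\label{thm:span}
Every exponent of a span method satisfies
\[
 \vartheta\leq\frac3S\leq\frac{3\sqrt{1+\log(K+1)}}T .
\]
\end{thm}

\begin{proof}
Let $c_t=(Q_t-Q_{t+1})/2$ with $Q_{K+1}=0$, and let $a>0$ solve
\[
 \sum_{t=0}^Kc_t\sinh^2\big(a(t+1)/2\big)=1.
\]
Since $\sum_tc_t(t+1)^2=S^2/2$, we have $a\leq3/S$. On the space of square-summable sequences $(x^{(j)})_{j\geq1}$, consider
\[
 f(x)=\frac12\norm x^2+\sum_{t=0}^K\frac{c_t}8\sum_{j\geq1}\big(x^{(j)}-x^{(j-t-1)}\big)^2,
\]
where $x^{(j)}$ stands for the constant $e^{-aj}$ when $j\leq0$. The components are these $K+2$ terms, each multiplied by $m=K+2$. The first has no delay. The term with index $t$ is $c_t$-smooth and is evaluated at $x_{\max\{0,k-t\}}$. Then \eqref{eq:profile} holds, and differentiation shows that the minimizer has coordinates $e^{-aj}$.

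If $x$ is supported on the first $j$ coordinates, the gradient of the term with index $t$ is supported on the first $j+t+1$. Starting from $x_0=0$, induction shows that $x_k$ is supported on the first $K+k$ coordinates. Hence $\norm{x_k-x^*}\geq e^{-a(K+k)}\norm{x^*}$ and $\vartheta\leq a$. The second inequality is \eqref{eq:ST}.
\end{proof}

For constant-coefficient methods the logarithm can be removed. We first translate the exponent into a restriction on a holomorphic function. Call a polynomial $\Gamma(\zeta)=\sum_{l=0}^tc_l\zeta^l$ \emph{admissible} if $0\leq t\leq K$, $c_l\geq0$ and $\sum_lc_l\leq Q_t-1$.

\begin{lem}\label{lem:phi}
Let the method \eqref{eq:stationary} have exponent $\vartheta$. There is a holomorphic map $\phi$ of the open right half-plane into itself, real on the positive axis and with $\phi(\vartheta)=1$, such that
\begin{equation}\label{eq:V}
 V(s)\triangleq-\frac{(Q_0-1)\,\phi(s)^2}{Q_0-\phi(s)^2}\neq\Gamma(e^{\vartheta-s})
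\end{equation}
for every admissible $\Gamma$ and every $s$ with $\re s>0$.
\end{lem}

\begin{proof}
Take the scalar function $f(x)=\frac12(1+\sum_lc_l)x^2$. Give the part $\frac12x^2$ no delay and the part $\frac12c_lx^2$ the constant delay $l$, and start from $x_0=1$. This problem has the required profile. Define the formal series
\[
 H(\zeta)=\sum_{l\geq1}\alpha_l\zeta^l,\qquad Y(\zeta)=\sum_{k\geq1}(x_k-x_{k-1})\zeta^k.
\]
Then \eqref{eq:stationary} reads $Y=-H\cdot\big((1+\Gamma)Y+1+\Gamma(1)\big)$. Since $x_k=\order(e^{-\vartheta k})$, the series $Y$ converges for $|\zeta|<e^\vartheta$, and $Y(1)=-1$. In particular $H\neq0$, and
\[
 -1-\frac1{H(\zeta)}=\Gamma(\zeta)+\frac{1+\Gamma(1)}{Y(\zeta)} .
\]
The left-hand side does not depend on $\Gamma$. The right-hand side shows that it extends to a meromorphic function on this disc, which equals $-1$ at $\zeta=1$ and never equals $\Gamma(\zeta)$. Call its value at $\zeta=e^{\vartheta-s}$ by the name $V(s)$.

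Constant polynomials show that $V$ omits $[0,Q_0-1]$. So $-Q_0V/(Q_0-1-V)$ is holomorphic and omits $(-\infty,0]$. Its principal square root is the required $\phi$.
\end{proof}

For $\xi>0$, the Schwarz--Pick lemma gives $|\phi'(\xi)|\leq\phi(\xi)/\xi$. Define
\[
 \psi(\xi)=\frac{\phi(\xi)}\xi,\qquad\kappa(\xi)=1-\frac{\xi\phi'(\xi)}{\phi(\xi)}\geq0,\qquad\text{so that}\qquad-\psi'=\frac{\kappa\psi}\xi,\qquad\psi(\vartheta)=\frac1\vartheta.
\]
The next lemma shows that each possible delay forces $\psi$ to decrease. The theorem will add up these decreases.

\begin{lem}\label{lem:scales}
Let $\delta=10^{-3}$ and $2\leq t\leq K$.
\begin{enumerate}
\item[(i)] If $\delta\sqrt{Q_t}\geq2$, then $\vartheta\leq\frac1{2t}$ and $\phi(\frac1{2t})\geq\delta\sqrt{Q_t}$.
\item[(ii)] If $0<\xi\leq\frac1{2t}$ and $\phi(\xi)\leq\frac16\sqrt{Q_t}$, then $\kappa(\xi)\geq\xi t/100$.
\end{enumerate}
\end{lem}

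\begin{proof}
(i) Let $n=\lfloor t/2\rfloor\geq t/3$, $\xi=\vartheta+1/t$, $s=\xi+2\pi\mathrm i/(3n)$ and $\zeta=e^{\vartheta-s}$. The numbers $1,\zeta^n,\zeta^{2n}$ have arguments $0,-2\pi/3,-4\pi/3$ and moduli at least $1/e$. Their convex hull therefore contains the disc of radius $1/6$ about the origin. By \eqref{eq:V}, $|V(s)|\geq(Q_t-1)/6\geq Q_t/12$. Since $|V|\leq2|\phi|^2$ whenever $|\phi|^2\leq Q_0/2$, we get $|\phi(s)|^2\geq Q_t/24$.

As $\im s\leq2\pi\xi$, the Schwarz--Pick lemma gives
\[
 \left|\frac{\phi(s)-\phi(\xi)}{\phi(s)+\phi(\xi)}\right|\leq\left|\frac{s-\xi}{s+\xi}\right|\leq\frac\pi{\sqrt{1+\pi^2}} .
\]
So $|\phi(s)|\leq42\phi(\xi)$, and $\phi(\xi)\geq4\delta\sqrt{Q_t}\geq8$. Since $\psi$ is nonincreasing, $\phi(\xi)\leq\xi/\vartheta=1+1/(\vartheta t)$, whence $\vartheta\leq1/(7t)$. The same monotonicity gives $\phi(\frac1{2t})\geq\phi(\xi)/(2t\xi)\geq\phi(\xi)/4$.

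(ii) Suppose that $\kappa=\kappa(\xi)<\xi t/100\leq1/200$. Define a self-map $\chi$ of the unit disc by
\[
 \phi(s)=\phi(\xi)\,\frac{1+\chi(u)}{1-\chi(u)},\qquad s=\xi\,\frac{1+u}{1-u}.
\]
Then $\chi(0)=0$ and $\chi'(0)=1-\kappa$. By the Schwarz lemma, the harmonic function $1-\re(\chi(u)/u)$ is nonnegative. Its mean on each circle $|u|=\varrho$ is $\kappa$. So this circle has a point $u$ with $\arg u\in[\pi/3,2\pi/3]$ and $\re(\chi/u)\geq1-6\kappa$. At that point,
\[
 |\chi-u|\leq\sqrt{12\kappa}<\tfrac14,\qquad1-|\chi|^2\leq12\kappa+1-\varrho^2 .
\]
Take $\varrho$ close enough to one. Then $\im\chi\geq0.6$, $|1-\chi|\geq0.7$, $\re s\leq\vartheta$ and $\xi/2\leq\im s\leq2\xi$. Consequently $|\phi(s)|\leq3\phi(\xi)$, and
\[
 0<\frac\pi2-\arg\phi(s)\leq\frac{1-|\chi|^2}{2\im\chi}\leq10\kappa+1-\varrho^2<\frac{\xi t}4 .
\]
Thus $-\phi(s)^2$ has argument in $(-\xi t/2,0)$ and modulus at most $Q_t/4$. By the formula in \eqref{eq:V}, the same is true of $V(s)$.

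For $\zeta=e^{\vartheta-s}$, the number $\zeta^t$ has modulus at least one and argument in $[-1,-\xi t/2]$. So $V(s)$ lies in the acute cone spanned by $1$ and $\zeta^t$, and
\[
 V(s)=c_0+c_t\zeta^t\qquad\text{with}\qquad0\leq c_0,c_t\leq|V(s)|\leq Q_t/4.
\]
Since $c_0+c_t\leq Q_t-1$, this contradicts \eqref{eq:V}.
\end{proof}

\begin{thm}\label{thm:stationary}
For every profile $Q_0\geq\dots\geq Q_K\geq2$, every exponent of a constant-coefficient method satisfies $\vartheta\leq3\cdot10^5/T$. Hence \eqref{eq:method} is optimal in this class up to an absolute constant.
\end{thm}

\begin{proof}
Let $J=\{t:2\leq t\leq K,\ \delta\sqrt{Q_t}\geq2\}$. For $t\in J$, let $\xi_t$ be the smallest $\xi\geq\vartheta$ with $\phi(\xi)=\delta\sqrt{Q_t}$. By Lemma \ref{lem:scales}(i), it exists and $\xi_t\leq1/(2t)$.

Suppose that $\vartheta\leq\xi\leq\xi_t$ for exactly $\nu\geq1$ indices $t\in J$. The largest of them is at least $\nu$, so Lemma \ref{lem:scales}(ii) gives $-\psi'(\xi)\geq\nu\psi(\xi)/100$. We integrate this inequality and use $\psi>0$, $\psi'\leq0$ and $\phi'\leq\psi$:
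\[
 \frac1\vartheta=\psi(\vartheta)\geq\frac1{100}\sum_{t\in J}\int_\vartheta^{\xi_t}\psi(\xi)\,d\xi\geq\frac1{100}\sum_{t\in J}\big(\delta\sqrt{Q_t}-1\big)\geq\frac\delta{200}\sum_{t\in J}\sqrt{Q_t}.
\]
The remaining indices contribute at most $2\sqrt{Q_0}+2(K+1)/\delta\leq2002\,S$ to $T$, and $S\leq3/\vartheta$ by Theorem \ref{thm:span}. Adding the two parts proves the claim.
\end{proof}

We close by explaining why the argument of \cite{vgo} could not have led to acceleration. The two descent estimates on which it rests need only smoothness and strong convexity of the sum, together with the error bound
\[
 \norm{g_k-\nabla f(x_k)}\leq\mu Q\sum_{j=k-K}^{k-1}\norm{x_{j+1}-x_j}.
\]
They remain valid for non-convex components. In that generality the rate of \cite{vgo} cannot be improved by any momentum with constant coefficients.

\begin{corr}
Let $K\geq1$ and $Q_0=\dots=Q_K=Q\geq8$. Allow the components to be non-convex, while $f$ remains $1$-strongly convex. Then every exponent of a constant-coefficient method satisfies
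\[
 \vartheta\leq\frac{32}{(Q-1)K}.
\]
\end{corr}

\begin{proof}
The proof of Lemma \ref{lem:phi} now applies also to $\Gamma(\zeta)=c(\zeta^K-1)$ with $c$ real and $|c|\leq(Q-1)/2$. At $s=\vartheta/2$, the Schwarz--Pick lemma gives $0<\phi(s)\leq2$. So $V(s)$ is real and $|V(s)|\leq8$. By \eqref{eq:V},
\[
 8\geq\frac{Q-1}2\big(e^{K\vartheta/2}-1\big)\geq\frac{(Q-1)K\vartheta}4.\qedhere
\]
\end{proof}

\end{document}
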